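# Privacy Amplification of Every Channel, up to a Factor of Three, and Optimal Pinsker-Type Bounds for $f_\alpha$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal factor, how much an arbitrary finite channel amplifies Rényi local differential privacy. Measured in $f_\alpha$-divergence, no mechanism leaks more than three times as much after post-processing as binary randomized response of the same privacy level, placed on a suitable pair of channel inputs. This holds for every channel, order $\alpha>1$ and privacy level, and the factor cannot be lowered below two. We also determine the non-linear strong data processing curve of every channel within a factor of five. The Pinsker-based bound of Grosse, Saeidian, Oechtering and Skoglund can exceed the true value by an unbounded factor, and so can the best linear bound. Finally, we bring both main inequalities of Grosse et al. into optimal form: we parametrize the exact Pinsker curve of $f_\alpha$-divergence, and we find the best data processing bound expressible in their channel parameters.

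## I. Introduction

Post-processing cannot weaken a differential privacy guarantee, and noisy post-processing often strengthens it. For Rényi local differential privacy (RLDP) [2], [3], measuring this gain requires a strong data processing inequality (SDPI) for the Rényi-divergence. Linear inequalities are of limited help: for $\alpha>1$, the Rényi contraction coefficient equals one as soon as two rows of the channel have different supports [4, Thm. 9].

Grosse et al. [1] obtain non-linear bounds by passing to the $f_\alpha$-divergence. They prove a Pinsker inequality $D_{f_\alpha}\ge g_\alpha(\mathrm{TV})$ that is tight for $\mathrm{TV}\ge1/\alpha$ [1, Thm. 8]. From it they deduce [1, Cor. 11]
$$D_{f_\alpha}(P_Y\|Q_Y)\le \eta'\,R_\alpha(u,v)\,g_\alpha^{-1}\big(D_{f_\alpha}(P_X\|Q_X)\big).\tag{1}$$
Here the channel contracts total variation by $\eta'$ on the admissible inputs, the output likelihood ratio lies in $[v,u]$, and $R_\alpha$ is given in (3). We ask what the best bound in these parameters is, and how much amplification a given channel actually provides.

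### A. Contributions

- In Section IV, we give an elementary parametrization of the exact Pinsker curve, including the range $\mathrm{TV}<1/\alpha$.
- In Section V-A, we replace (1) by a bound that holds under the same hypotheses and is attained for all parameter values.
- In Section V-B, we prove an SDPI that is optimal within a factor $5$ *for each individual channel* and each value of the input divergence.
- In Section VI, we prove our main result: an explicit formula in pairs of rows gives the worst-case leakage of an RLDP mechanism after any channel within a factor $3$. The Rényi privacy parameter is thereby determined within an additive $(\log 3)/(\alpha-1)$.

### B. Related Work

The minimum of an $f$-divergence at given total variation was characterized implicitly by Gilardoni [5], and the Rényi case by Sason [6]. An explicit parametrization is known for relative entropy [7], whereas the recent collection [8] treats general $\alpha$ with $\mathrm{TV}<1/\alpha$ numerically. What Section IV adds is the explicit solution. Section V-A builds on Binette's reverse Pinsker inequality [9] and on its proof through $E_\gamma$-divergence [10], [1].

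Ordentlich and Polyanskiy [11] showed that linear contraction coefficients of $f$-divergences are determined by binary inputs. For relative entropy, they estimated the coefficient within a constant factor from pairs of rows. Vandenbroucque, Esposito and Gastpar [4] extended the binary reduction to Rényi contraction coefficients, where one distribution may be taken to be a point mass if $\alpha\ge2$. Our Lemma 1 is a form of this reduction. In the non-linear problem, the resulting binary pairs have different divergences, and the main work is to compare all of them with one reference pair.

Non-linear SDPIs were studied in [12]. Bounds for classes of channels defined by mixing or privacy conditions appear in [13]–[15], and Rényi amplification by Bernoulli sampling is analyzed in [16]. Under pure differential privacy, randomized response is extremal because it simulates every admissible pair of distributions [17]. That argument is unavailable for RLDP, which permits arbitrarily large likelihood ratios. We know of no earlier constant-factor characterization valid for all channels.

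## II. Preliminaries

Alphabets are finite, logarithms are natural, and $\alpha>1$ is fixed. A channel $K=P_{Y|X}$ has rows $K_x$ and maps a distribution $P$ to $K\circ P$. We assume it has at least two inputs.

### A. Rényi-divergence and $f_\alpha$-divergence

Let $f_\alpha(z)=z^\alpha-1$. For $p,q\ge0$, put
$$d(p,q)=p^\alpha q^{1-\alpha}-\alpha p+(\alpha-1)q,$$
with $d(0,0)=0$ and $d(p,0)=\infty$ for $p>0$. Then
$$D_{f_\alpha}(P\|Q)=\sum_x d(P(x),Q(x)),\qquad D_\alpha=\frac{\log(1+D_{f_\alpha})}{\alpha-1}.$$
The function $d$ is nonnegative, convex and homogeneous of degree one, hence subadditive. Since $d(z,z)=0$,
$$d(p+z,q+z)\le d(p,q)\qquad(z\ge0).\tag{2}$$
For an input pair $(P,Q)$, we abbreviate
$$D_X=D_{f_\alpha}(P\|Q),\quad D_X'=D_{f_\alpha}(Q\|P),\quad D_Y=D_{f_\alpha}(K\circ P\|K\circ Q),$$
and we define $\mathrm{TV}_X$ and $\mathrm{TV}_Y$ likewise.

For $0\le b<1<a$, let
$$\tau(a,b)=\frac{(a-1)(1-b)}{a-b},\qquad R_\alpha(a,b)=\frac{a^\alpha-1}{a-1}-\frac{1-b^\alpha}{1-b}.\tag{3}$$
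The binary pair with likelihood ratios $a$ and $b$ has total variation $\tau(a,b)$ and $f_\alpha$-divergence $\tau(a,b)R_\alpha(a,b)$. The function $\tau$ increases in $a$ and decreases in $b$.

### B. $E_\gamma$-divergence and Data Processing

The *profile* of a pair $P\ll Q$ is the function
$$E(\gamma)=\sum_x\big(P(x)-\gamma Q(x)\big)_+-(1-\gamma)_+,\qquad\gamma\ge0.$$
It satisfies $E(1)=\mathrm{TV}$. Let $\eta_f(K)$ denote the supremum of $D_f(K\circ P\|K\circ Q)/D_f(P\|Q)$. We use three classical facts.

1. $D_{f_\alpha}=\int_0^\infty E(\gamma)f_\alpha''(\gamma)\,d\gamma$ [18].
2. $\eta_f(K)\le\eta_{\mathrm{TV}}(K)$ for every $f$-divergence, and in particular for each $E(\gamma)$ [18].
3. One pair can be mapped to another by a channel if and only if the profile of the first is everywhere at least that of the second (Blackwell's theorem for dichotomies [19]).

Every nonnegative, piecewise linear, compactly supported $E$ with $E(0)=0$ is a profile, provided that $E(\gamma)+(1-\gamma)_+$ is convex. To construct the pair, create one letter for each kink $\gamma$ of this convex function, with likelihood ratio $\gamma$ and $Q$-mass equal to the jump in slope. Put the remaining $Q$-mass on a letter of $P$-mass zero.

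## III. Reduction to Two Input Symbols

**Lemma 1.** For $P\ne Q$, there are weights $\omega_i>0$ with $\sum_i\omega_i\le1$, and pairs $P_i\neq Q_i$, each on two common letters, such that for every channel
$$D_X=\sum_i\omega_iD_{X,i},\qquad D_X'=\sum_i\omega_iD'_{X,i},\qquad D_Y\le\sum_i\omega_iD_{Y,i}.$$

*Proof.* Let $\nu=P-Q$. For each $i=(x,x')$ with $\nu(x)>0>\nu(x')$, define
$$\tilde P_i=\frac{|\nu(x')|P(x)\,\delta_x+\nu(x)P(x')\,\delta_{x'}}{\mathrm{TV}_X},$$
and define $\tilde Q_i$ by the same formula with $Q(x),Q(x')$ in place of $P(x),P(x')$. The two measures have equal mass $\omega_i$, and we normalize them to get $P_i,Q_i$. Then $P=N+\sum_i\tilde P_i$ and $Q=N+\sum_i\tilde Q_i$, where $N$ is the restriction of $P$ to $\{\nu=0\}$. The equalities follow from homogeneity of $d$, and the inequality from subadditivity. ∎

We compare binary pairs through the functions
$$\begin{aligned}
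h(t)&=d(1,1-t)=(1-t)^{1-\alpha}-1-(\alpha-1)t,\\
\psi(t)&=d(1+t,1-t)=(1+t)e^{2(\alpha-1)\operatorname{artanh}t}-1-(2\alpha-1)t,\\
\rho(t)&=\tfrac12\big(\psi(t)+\psi(-t)\big).
\end{aligned}$$
All three are power series on $(-1,1)$ with *nonnegative coefficients*. With $c_\alpha=\alpha(\alpha-1)/2$, the leading term is $c_\alpha t^2$ for $h$, and $4c_\alpha t^2$ for $\psi$ and $\rho$.

**Lemma 2.** Let $0<t\le w<1$ and $0\le r\le1$.

(a) For $\phi\in\{h,\psi,\rho\}$, the ratio $\phi(t)/t^2$ is nondecreasing, and $\phi(wr)\le\frac{\phi(w)}{\phi(t)}\phi(tr)$.

(b) The ratio $\psi/\rho$ is nondecreasing on $(0,1)$, and $\psi(-wr)\le\frac{\rho(w)}{\rho(t)}\psi(-tr)$.

(c) $\psi(-t)\le4c_\alpha t^2$.

(d) If $\alpha t\le2/3$, then $\rho(t)\le5c_\alpha t^2$.

*Proof.* See Appendix A. ∎

*Randomized response* with bias $t$ on two letters $x,x'$ is the pair $(\frac{1+t}2,\frac{1-t}2)$, $(\frac{1-t}2,\frac{1+t}2)$. It has $D_X=D_X'=\rho(t)$. Its largest output divergence is
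$$B_K(t)=\max_{x,x'}D_{f_\alpha}\Big(\tfrac{1+t}2K_x+\tfrac{1-t}2K_{x'}\,\Big\|\,\tfrac{1-t}2K_x+\tfrac{1+t}2K_{x'}\Big).\tag{4}$$
For fixed $x,x'$, write $K_x(y)=\sigma_y(1+r_y)$ and $K_{x'}(y)=\sigma_y(1-r_y)$ with $|r_y|\le1$. Considering both orders of $x,x'$ and averaging gives
$$\sum_y\sigma_y\psi(\pm tr_y)\le B_K(t),\qquad\sum_y\sigma_y\rho(tr_y)\le B_K(t).\tag{5}$$

## IV. The Exact Pinsker Inequality for $f_\alpha$-divergence

Let $g_\alpha^*(t)$ be the minimum of $D_{f_\alpha}(P\|Q)$ over pairs with total variation $t\in(0,1)$.

**Theorem 3.** For $\theta\in[0,1)$, put
$$a_\theta=\frac{\alpha}{\alpha-1}\cdot\frac{1-\theta^{\alpha-1}}{1-\theta^\alpha},\qquad t_\theta=\tau(a_\theta,\theta a_\theta).$$
Then $\theta\mapsto t_\theta$ is a bijection onto $(0,1/\alpha]$, and
$$g^*_\alpha(t_\theta)=t_\theta\,R_\alpha(a_\theta,\theta a_\theta).$$
For $t\ge1/\alpha$, we have $g_\alpha^*(t)=(1-t)^{1-\alpha}-1$, as in [1].

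*Proof.* See Appendix B. ∎

**Remark 4.** As $\theta\to1$, both $a_\theta-1$ and $1-\theta a_\theta$ are asymptotic to $(1-\theta)/2$. Hence $g_\alpha^*(t)\sim2\alpha(\alpha-1)t^2$ as $t\to0$. In this limit, $g_\alpha^*$ exceeds the bound of [1, Thm. 8] by a factor $\alpha$ for $\alpha<2$, and by a factor $\alpha/2$ for $\alpha\ge2$.

## V. Strong Data Processing Beyond Pinsker

### A. The Optimal Bound for Given Channel Parameters

Substituting $g_\alpha^*$ for $g_\alpha$ does not make (1) optimal, because the Pinsker-extremal pair may be unable to produce the likelihood ratios $u$ and $v$. We therefore solve the two extremal problems jointly. Define the tent function
$$\Lambda_{a,b}(\gamma)=\Big(\min\Big\{\frac{\gamma-b}{1-b},\frac{a-\gamma}{a-1}\Big\}\Big)_+.$$
For $0\le t\le\tau(a,b)$, the function $t\Lambda_{a,b}$ is a profile, and its $f_\alpha$-divergence is $tR_\alpha(a,b)$.

Fix $0\le v<1<u<\infty$ and $0<\eta'\le\eta\le1$. With $c=\eta'/\eta$, let
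$$\tilde R(a,b)=\int_0^\infty\max\{\Lambda_{a,b},c\Lambda_{u,v}\}f_\alpha''\,d\gamma,\qquad T(s)=\max_{0\le b<1<a}\min\Big\{\tau(a,b),\frac{s}{\tilde R(a,b)}\Big\}.$$
The maximum exists because the continuous objective tends to zero as $a\to1$, $b\to1$ or $a\to\infty$. When $\eta'=\eta$, we simply have $\tilde R(a,b)=R_\alpha(\max\{a,u\},\min\{b,v\})$.

**Theorem 5.** Suppose that $D_X\le s$, $\eta_{\mathrm{TV}}(K)\le\eta$ and $\mathrm{TV}_Y\le\eta'\,\mathrm{TV}_X$, and that the output likelihood ratio lies in $[v,u]$. Then
$$D_Y\le R_\alpha(u,v)\min\{\eta'\,T(s),\,\tau(u,v)\}.\tag{6}$$
For every $s>0$ and every choice of $u,v,\eta,\eta'$, some channel and input pair satisfy the hypotheses and attain equality.

*Proof.* Assume $P\ne Q$. Write $R=R_\alpha(u,v)$, and let $E_X,E_Y$ be the two profiles. Merging the input letters into $\{P>Q\}$ and its complement gives a binary pair with likelihood ratios $a,b$ satisfying $\tau(a,b)=\mathrm{TV}_X$. By data processing, $E_X\ge\mathrm{TV}_X\Lambda_{a,b}$. The same merging at the output shows $\mathrm{TV}_Y\le\tau(u,v)$.

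The profile $E_Y$ vanishes outside $(v,u)$ and is convex on each side of $1$. Thus, as in [10], [1],
$$E_Y\le\mathrm{TV}_Y\Lambda_{u,v}\le\eta'\,\mathrm{TV}_X\Lambda_{u,v}.$$
Integration gives $D_Y\le R\,\tau(u,v)$ and $t:=D_Y/(\eta'R)\le\mathrm{TV}_X$. Since also $E_Y\le\eta E_X$,
$$E_X\ge\frac{E_Y}\eta+\Big(\mathrm{TV}_X\Lambda_{a,b}-\frac{E_Y}\eta\Big)_+\ge\frac{E_Y}\eta+\mathrm{TV}_X\,(\Lambda_{a,b}-c\Lambda_{u,v})_+.$$
Integrating against $f_\alpha''$ yields
$$s\ge tcR+\mathrm{TV}_X\big(\tilde R(a,b)-cR\big)\ge t\tilde R(a,b).$$
Together with $t\le\tau(a,b)$, this gives $t\le T(s)$ and proves (6).

For attainment, let $(a,b)$ achieve $t=T(s)$, and put $E_X=t\max\{\Lambda_{a,b},c\Lambda_{u,v}\}$. The function $E_X+(1-\gamma)_+$ is convex on each side of $1$. It lies above the convex function $t\Lambda_{a,b}+(1-\gamma)_+$ and touches it at $1$, so it is convex. Hence $E_X$ is the profile of a pair with $\mathrm{TV}_X=t$ and $D_X=t\tilde R(a,b)\le s$.

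Erasing the input with probability $1-\eta$ produces the profile $\eta E_X$. This dominates the profile $\min\{\eta't,\tau(u,v)\}\Lambda_{u,v}$, so by Blackwell's theorem a second channel produces the latter. The cascade has $\eta_{\mathrm{TV}}\le\eta$, satisfies the other hypotheses, and attains (6). ∎

**Remark 6.** The choice $\eta=1$ gives the setting of (1). The input pair just constructed has total variation $T(s)$ and divergence at most $s$. Therefore $T(s)\le g_\alpha^{-1}(s)$, and (6) implies (1). For small $s$, the right side of (1) has order $\sqrt s$, while that of (6) is at most $\eta s$ because $\tilde R\ge cR_\alpha(u,v)$.

### B. A Near-Optimal Bound for Each Channel

Any further improvement must use more information about the channel. The best SDPI for a fixed $K$ is the curve
$$F_K(s)=\sup\{D_Y:\ D_X\le s\}.$$
We describe it through two quantities, each a maximum over pairs of rows:
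$$\kappa(K)=\max_{x,x'}\sum_y\frac{(K_x(y)-K_{x'}(y))^2}{\max\{K_x(y),K_{x'}(y)\}},$$
$$Z_K(\lambda)=\max_{x,x'}D_{f_\alpha}\big(K_x\,\|\,(1-\lambda)K_x+\lambda K_{x'}\big).$$
Terms $0/0$ count as zero.

**Theorem 7.** For $s>0$, let $\lambda=1-(1+s)^{-1/(\alpha-1)}$ and
$$\Phi_K(s)=\min\Big\{\kappa(K)\,s,\ \Big(1+\frac{s}{h(\lambda)}\Big)Z_K(\lambda)\Big\}.$$
Then every channel satisfies
$$\tfrac15\,\Phi_K(s)\le F_K(s)\le\Phi_K(s).$$
As $s\to\infty$, the factor $5$ can be replaced by $2+o(1)$, uniformly in $K$.

*Proof.* See Appendix C. ∎

For $\alpha\le2$, operator convexity gives $\eta_{f_\alpha}=\eta_{\chi^2}$ [20]. Theorem 7 shows that the two coefficients remain comparable at all orders.

**Corollary 8.** Every channel satisfies $\eta_{\chi^2}(K)\le\eta_{f_\alpha}(K)\le\kappa(K)\le4\eta_{\chi^2}(K)$.

*Proof.* The first inequality is classical [18], and the second follows from Theorem 7. For the third, the pair $\delta_x,\frac12(\delta_x+\delta_{x'})$ has $\chi^2$-divergence $1$. At the output this becomes $\frac12\sum_y\frac{(K_x(y)-K_{x'}(y))^2}{K_x(y)+K_{x'}(y)}$, whose maximum over $x,x'$ is at least $\kappa(K)/4$. ∎

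## VI. Privacy Amplification Bounds for RLDP

A mechanism $P_{X|W}$ satisfies $(\varepsilon,\alpha)$-RLDP if $D_\alpha(P_{X|W=w}\|P_{X|W=w'})\le\varepsilon$ for all $w,w'$. Let $\varepsilon^*_K$ be the smallest number such that every such mechanism, followed by $K$, satisfies $(\varepsilon_K^*,\alpha)$-RLDP. The constraint applies in both directions, so with $s=e^{(\alpha-1)\varepsilon}-1$,
$$\varepsilon_K^*=\frac{\log(1+A_K(s))}{\alpha-1},\qquad A_K(s)=\sup\{D_Y:\ D_X\le s,\ D'_X\le s\}.$$
For $\varepsilon>0$, let $t\in(0,1)$ be the unique solution of $\rho(t)=s$. This is the bias at which randomized response has RLDP parameter exactly $\varepsilon$.

**Theorem 9.** For every channel $K$, every $\alpha>1$ and every $\varepsilon>0$,
$$B_K(t)\le A_K(s)\le3B_K(t).\tag{7}$$
Consequently, $\hat\varepsilon_K=\frac{\log(1+B_K(t))}{\alpha-1}$ satisfies
$$\hat\varepsilon_K\le\varepsilon_K^*\le\min\Big\{3\hat\varepsilon_K,\ \hat\varepsilon_K+\frac{\log3}{\alpha-1}\Big\}.$$
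For no $\alpha>1$ can the constant $3$ in (7) be replaced by a constant smaller than $2$.

*Proof.* See Appendix D. ∎

By (4), the bound can be evaluated in $O(|\mathcal X|^2|\mathcal Y|)$ operations. It requires no positivity of $K$, and no knowledge of the mechanism beyond $\varepsilon$. The next example shows that the gain over the earlier bounds is unbounded.

**Example 10.** Let $s>1$, $\delta=1/s$ and $\bar\delta=1-\delta$, and consider
$$K=\begin{bmatrix}\delta&0&\frac34\bar\delta&\frac14\bar\delta\\[2pt]0&\delta&\frac14\bar\delta&\frac34\bar\delta\end{bmatrix}.$$
This channel satisfies no finite RLDP guarantee. We have
$$B_K(t)=\delta\rho(t)+\bar\delta\rho(t/2)\le1+\rho(1/2),$$
so (7) bounds $\varepsilon_K^*$ independently of $\varepsilon$. For $\alpha=2$, it gives $\varepsilon_K^*\le\log8$. In comparison:

- The Rényi contraction coefficient is $1$ [4, Thm. 9].
- The pair used in Corollary 8 shows $\eta_{f_\alpha}(K)\ge\eta_{\chi^2}(K)\ge1/4$. The best linear bound on $D_Y$ is therefore at least $s/4$.
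- For randomized response as the mechanism, $u=1/v=\frac{1+t}{1-t}$, $R_\alpha(u,v)=s/t$ and $\eta'=(1+\delta)/2$. The right side of (1) is therefore at least $s/2$.

None of these three bounds certifies a parameter below $\varepsilon-\frac{\log4}{\alpha-1}$.

The proof of Theorem 9 uses only two distributions at a time. It therefore also applies to central Rényi differential privacy with any symmetric adjacency relation. We leave open the best constant in (7), which lies in $[2,3]$, and we do not claim that the constant $5$ in Theorem 7 is optimal.

## Appendix A: Proof of Lemma 2

(a) Write $\phi(t)=\sum_{n\ge2}\phi_nt^n$ with $\phi_n\ge0$. The first claim is immediate. The second follows from
$$\phi(w)\phi(tr)-\phi(wr)\phi(t)=\sum_{m>n}\phi_m\phi_n(w^mt^n-w^nt^m)(r^n-r^m)\ge0.$$

(b) Differentiation gives
$$\psi''(t)=8c_\alpha\frac{(1+t)^\alpha(1-t)^{1-\alpha}}{(1-t^2)^2}.\tag{8}$$
Hence $\psi''(-t)/\psi''(t)=\big(\frac{1-t}{1+t}\big)^{2\alpha-1}$ is decreasing. Since $\psi(0)=\psi'(0)=0$, two applications of the monotone form of l'Hôpital's rule show that $\psi(-t)/\psi(t)$ is nonincreasing. So $\psi(t)/\rho(t)$ is nondecreasing and $\psi(-t)/\rho(t)$ is nonincreasing. For $r>0$, the latter fact and (a) give
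$$\frac{\psi(-wr)}{\psi(-tr)}\le\frac{\rho(wr)}{\rho(tr)}\le\frac{\rho(w)}{\rho(t)}.$$

(c) For $0<z\le q$, we have $\partial_z^2d(z,q)=2c_\alpha z^{\alpha-2}q^{1-\alpha}\le2c_\alpha/z$. Taylor's formula around $z=1+t$ gives
$$\psi(-t)=d(1-t,1+t)\le2c_\alpha\int_{1-t}^{1+t}\Big(1-\frac{1-t}z\Big)dz\le4c_\alpha t^2.$$
The last step holds because the integrand is concave and equals $t$ at the midpoint.

(d) Let $0<z\le t$ and $\ell=\operatorname{artanh}z$, so that $\ell\le z/(1-z^2)$. Then $1+\rho(z)=\cosh((2\alpha-1)\ell)/\cosh\ell$. Concavity gives $\tanh\xi\le z\xi/\ell$ for $\xi\ge\ell$, and therefore
$$\log(1+\rho(z))=\int_\ell^{(2\alpha-1)\ell}\tanh\xi\,d\xi\le2\alpha(\alpha-1)z\ell\le\frac{2(\alpha^2-1)z^2}{1-z^2}\le2\log\frac{1-z^2}{1-\alpha^2z^2}.$$
The last step is $\xi\le-\log(1-\xi)$. By (8),
$$\rho''(z)=8c_\alpha\frac{1+\rho(z)}{(1-z^2)^2}\le\frac{8c_\alpha}{(1-\alpha^2z^2)^2}.$$
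Integrating twice gives $\rho(t)\le4c_\alpha t^2\operatorname{artanh}(\alpha t)/(\alpha t)$. For $\alpha t\le2/3$, this is at most $(3\log5)c_\alpha t^2<5c_\alpha t^2$. ∎

## Appendix B: Proof of Theorem 3

The tangent to $f_\alpha$ at $z$, evaluated at $1$, has the value
$$L(z)=\alpha z^{\alpha-1}-(\alpha-1)z^\alpha-1.$$
The function $L$ is strictly increasing on $[0,1]$ and strictly decreasing on $[1,\infty)$, with $L(0)=L(\frac\alpha{\alpha-1})$. The solutions of $L(a)=L(b)$ with $b<1<a$ thus form a continuous curve, along which $b$ falls from $1$ to $0$ as $a$ rises from $1$ to $\frac\alpha{\alpha-1}$. Along it, $\theta=b/a$ falls strictly from $1$ to $0$, and $\tau(a,b)$ rises strictly from $0$ to $1/\alpha$. After division by $a^{\alpha-1}$, the equation $L(a)=L(\theta a)$ is linear in $a$, with solution $a_\theta$. This proves the bijection.

For such $a,b$, the two tangents meet above the point $1$. Hence
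$$f_\alpha(z)\ge L(a)+f_\alpha'(a)(z-1)_+-f_\alpha'(b)(1-z)_+,$$
with equality at $z=a$ and $z=b$. For $P\ll Q$, set $z=P(x)/Q(x)$ and average under $Q$:
$$D_{f_\alpha}(P\|Q)\ge L(a)+\big(f_\alpha'(a)-f_\alpha'(b)\big)\mathrm{TV}(P,Q).$$
The binary pair with likelihood ratios $a,b$ attains equality. It is therefore a minimizer among pairs with total variation $\tau(a,b)$.

For $t\ge1/\alpha$, take $a=1/(1-t)$ and $b=0$. Then $L(a)\le L(0)$, so the segment from $(0,f_\alpha(0))$ to $(1,L(a))$ lies below $f_\alpha$. The same argument applies with this segment in place of the left tangent. ∎

## Appendix C: Proof of Theorem 7

**Upper bound.** By Lemma 1, it suffices to show that binary pairs with $D_X<\infty$ satisfy
$$D_Y\le\kappa(K)D_X\qquad\text{and}\qquad D_Y\le M\,Z_K(\lambda),\quad M=\max\{1,D_X/h(\lambda)\}.\tag{9}$$
Let the pair be $(p,\bar p),(q,\bar q)$ on letters $x,x'$, where $\bar p=1-p$, $\bar q=1-q$ and $0<q<p\le1$. Put $\Delta=p-q$.

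Outputs with $K_x(y)=K_{x'}(y)$ contribute nothing to $D_Y$. For any other output, let
$$n=|K_x(y)-K_{x'}(y)|,\qquad z=\min\{K_x(y),K_{x'}(y)\}/n.$$
Its contribution is $nd_+$ if $K_x(y)>K_{x'}(y)$ and $nd_-$ otherwise, where
$$d_+=d(z+p,z+q),\qquad d_-=d(z+\bar p,z+\bar q).$$
By (2),
$$d_+\le d(pz+p,pz+q)=p(z+1)\,h\Big(\frac{\Delta/p}{z+1}\Big),\qquad d_-\le d(z,z+\Delta),\tag{10}$$
and also
$$c_\alpha\Delta^2\le h(\Delta)\le d(p,q)=p\,h(\Delta/p)\le D_X.\tag{11}$$
We have $d(0,\Delta)=(\alpha-1)\Delta$. For $z>0$, Taylor's formula gives
$$d(z,z+\Delta)=2c_\alpha\Delta^2\int_0^1\frac{(1-\xi)z^\alpha}{(z+\xi\Delta)^{\alpha+1}}\,d\xi.$$
Thus $d(z,z+\Delta)/\Delta^2$ is nonincreasing in $\Delta$, and $z\,d(z,z+\Delta)\le c_\alpha\Delta^2$. By convexity, $d(z,z+\Delta)$ itself is nondecreasing in $\Delta$.

For the first inequality in (9), note that (10) and Lemma 2(a) give $(z+1)d_+\le d(p,q)\le D_X$. Moreover, $d_-\le d(\bar p,\bar q)$ and $zd_-\le c_\alpha\Delta^2\le d(p,q)$, so $(z+1)d_-\le D_X$. Summing over outputs gives
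$$D_Y\le D_X\sum_y\frac n{z+1}\le\kappa(K)D_X.$$

For the second, we show that
$$d_+\le M\,d(z+1,z+1-\lambda),\qquad d_-\le M\,d(z,z+\lambda).$$
Here $d(z+1,z+1-\lambda)=(z+1)h(\frac\lambda{z+1})$. By (10) and Lemma 2(a), the bound on $d_+$ holds with factor $1$ if $\Delta/p\le\lambda$, and otherwise with factor $p\,h(\Delta/p)/h(\lambda)\le M$. The bound on $d_-$ holds with factor $1$ if $\Delta\le\lambda$, and otherwise with factor $\Delta^2/\lambda^2\le h(\Delta)/h(\lambda)\le M$, by (11). The terms multiplying $M$ are exactly $d_+$ and $d_-$ for the pair $(1,0),(1-\lambda,\lambda)$. Summing over outputs proves (9).

**Lower bound.** The pair $(1,0),(1-\lambda,\lambda)$ has divergence $s=h(\lambda)+(\alpha-1)\lambda$. Hence $F_K(s)\ge Z_K(\lambda)$, and
$$1+\frac s{h(\lambda)}=2+\frac{(\alpha-1)\lambda}{h(\lambda)}\le2+\frac2{\alpha\lambda}.$$
This settles the case $\alpha\lambda\ge2/3$. It also gives the asymptotic claim, since $h(\lambda)\to\infty$ as $s\to\infty$.

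If $\alpha\lambda<2/3$, Bernoulli's inequality gives
$$s=(\alpha-1)\int_0^\lambda\frac{d\xi}{(1-\xi)^\alpha}\le(\alpha-1)\int_0^\lambda\frac{d\xi}{1-\alpha\xi}\le\frac{\alpha-1}\alpha\log3.$$
Define $t>0$ by $5c_\alpha t^2=s$. Then $(\alpha t)^2\le\frac25\log3<\frac49$, so $\rho(t)\le s$ by Lemma 2(d). For the rows attaining $\kappa(K)$, (5) yields
$$F_K(s)\ge B_K(t)\ge4c_\alpha t^2\sum_y\sigma_yr_y^2\ge c_\alpha t^2\kappa(K)=\frac{\kappa(K)s}5.\qquad∎$$

## Appendix D: Proof of Theorem 9

Randomized response is admissible, so $B:=B_K(t)\le A_K(s)$. The bounds on $\varepsilon_K^*$ follow from (7) and $1+3B\le\min\{(1+B)^3,3(1+B)\}$.

**Upper bound.** Put $\beta=\psi(-t)/\psi(t)\in(0,1]$, so that $2s=(1+\beta)\psi(t)$. We claim that every binary pair with finite $D_X$ and $D_X'$ satisfies
$$D_Y\le\Big(1-\beta+(1+\beta)\frac{D_X}s+\frac{D_X'}s\Big)B.\tag{12}$$
Lemma 1 then extends (12) to arbitrary pairs with finite $D_X$ and $D_X'$. When $D_X,D_X'\le s$, the bracket is at most $3$, which proves (7).

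Let the pair be $(p,1-p),(q,1-q)$ on letters $x,x'$, with $0<q<p<1$. Put
$$\Delta=p-q,\quad m=p+q,\quad m'=2-m,\quad\mu=\min\{m,m'\}\le1,\quad w=\Delta/\mu<1.$$
By homogeneity of $d$ and convexity of $\rho$,
$$2D_X=m\,\psi(\Delta/m)+m'\psi(-\Delta/m'),\tag{13}$$
$$J:=D_X+D_X'=m\,\rho(\Delta/m)+m'\rho(\Delta/m')\ge\max\{\mu\rho(w),\,2\rho(\Delta)\}.\tag{14}$$

Fix an output $y$, and write $\sigma=\sigma_y$ and $r=r_y$ as in (5). Its two probabilities have difference $2\sigma\Delta r$ and sum $2\sigma(1+(m-1)r)$. The sum is always at least $2\sigma\mu$, and it is at least $2\sigma$ if $m\ge1$ and $r\ge0$. By (2), the contribution $d_y$ of this output to $D_Y$ therefore satisfies
$$d_y\le\sigma\mu\,\psi(wr),\tag{15}$$
$$d_y\le\sigma\,\psi(\Delta r)\qquad\text{if }m\ge1\text{ and }r\ge0.\tag{16}$$

*Case 1: $w\le t$.* Since $\psi$ is convex with its minimum at $0$, we have $\psi(wr)\le\psi(tr)$. Hence $D_Y\le B$ by (15) and (5).

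Nonnegativity of the coefficients and Lemma 2(a),(b) also give
$$\psi(wr)\le\psi(w|r|)\le\frac{w^2}{t^2}\psi(t|r|)\le\frac{w^2}{t^2}\,\frac{\psi(t)}s\,\rho(tr).$$
Insert this in (15), sum using (5), and multiply by $\beta$. With Lemma 2(c) and (14), we obtain
$$\beta D_Y\le\mu w^2\,\frac{\psi(-t)}{t^2}\,\frac Bs\le4c_\alpha\mu w^2\frac Bs\le\mu\rho(w)\frac Bs\le\frac JsB.$$
Thus $D_Y=(1-\beta)D_Y+\beta D_Y\le(1-\beta+J/s)B$, which implies (12).

*Case 2: $w>t$ and $m\le1$.* Here $\mu=m$. By Lemma 2(b), $\rho(w)/\rho(t)\le\psi(w)/\psi(t)$. Lemma 2(a) for $r\ge0$ and Lemma 2(b) for $r<0$ therefore both give
$$\psi(wr)\le\frac{\psi(w)}{\psi(t)}\psi(tr).$$
By (15), (5) and (13),
$$D_Y\le\frac{m\,\psi(w)}{\psi(t)}B\le\frac{2D_X}{\psi(t)}B=(1+\beta)\frac{D_X}sB,$$
which implies (12).

*Case 3: $w>t$ and $m>1$.* We show that $d_y\le(J/s)\,\sigma\psi(tr)$ for every $y$, using (14) in each subcase.

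- If $r<0$, then (15) and Lemma 2(b) give the factor $\mu\rho(w)/s\le J/s$.
- If $r\ge0$ and $\Delta\ge t$, then (16) and Lemma 2(a) give the factor $\psi(\Delta)/\psi(t)$. Since $\rho\le\psi\le2\rho$ on $(0,1)$, this is at most $2\rho(\Delta)/s\le J/s$.
- If $r\ge0$ and $\Delta<t$, then (16) and Lemma 2(a) give the factor $\Delta^2/t^2\le\mu w^2/t^2\le\mu\rho(w)/s\le J/s$.

Summing with (5) gives $D_Y\le(J/s)B$. This completes the proof of (12).

**The constant is at least two.** Let $K$ have rows $(\delta,1-\delta)$ and $(0,1)$. For a fixed input pair $(p,1-p),(q,1-q)$, we have $D_Y=\delta\,d(p,q)+O(\delta^2)$ as $\delta\to0$. In particular, $B_K(t)=\delta\psi(t)/2+O(\delta^2)$.

Fix $0<s'<s$. For small $p>0$, choose $q\in(0,p)$ with $d(p,q)=s'$. As $p\to0$, we have $D_X\to s'$. We also have $D_X'\to0$, because $d(q,p)\le(\alpha-1)p$. Some such pair is therefore admissible. Letting $\delta\to0$ and then $s'\to s$ shows that
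$$\sup_K\frac{A_K(s)}{B_K(t)}\ge\frac{2s}{\psi(t)}=1+\frac{\psi(-t)}{\psi(t)}.$$
The right side tends to $2$ as $\varepsilon\to0$. ∎
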